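# Apparent Bias of Multilevel Splitting Along the Most Likely Path in Jackson Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Glasserman, Heidelberger, Shahabuddin, and Zajic showed that multilevel splitting appears biased when its levels are inconsistent with the most likely path to a rare set. They also gave a tandem queue in which the variance is too large although the levels are consistent. We ask what the estimator actually returns in the consistent case. The setting is simultaneous overflow of all queues in a stable open Jackson network with at least two queues. The method is fixed splitting, with the critical splitting parameter, at $k$ nested orthants whose corners lie on the most likely path. Three sample sizes emerge. Reaching the rare set at all takes $\exp\{(3\Lambda k)^{1/3}(1+o(1))\}$ replications, where $\Lambda$ is the principal eigenvalue of a simplex. With $\exp(s\sqrt k)$ replications, the ratio of the estimate to the true probability converges to a constant $F(s)<1$, the probability that a Brownian motion stays in a simplex, and the usual confidence interval has coverage tending to zero. Making the relative variance small takes exponentially many replications. We also find the order of the underestimation between the first two scales. In particular, consistent orthant levels give accurate estimates with subexponential effort, although they are not asymptotically optimal.**

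***Index Terms*—Apparent bias, branching random walk, Jackson network, rare event simulation, splitting, time reversal.**

## I. Introduction

### A. Background and Summary

Multilevel splitting estimates a small probability by copying the paths that reach each of a sequence of nested sets. Its efficiency is normally judged by its variance. By this standard it is asymptotically optimal in certain essentially one-dimensional models [2]. Dean and Dupuis [3] showed how to design optimal schemes from subsolutions of a Hamilton–Jacobi equation, and Blanchet, Leder, and Shi [4] obtained polynomial bounds for such schemes in Jackson networks. Cérou, Martel, and Rousset [5] computed the exponential rate of the large-sample variance of adaptive splitting for small noise diffusions. They point out that this analysis does not describe the underestimation typically seen with a limited number of particles.

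That underestimation was studied by Glasserman, Heidelberger, Shahabuddin, and Zajic [1] under the name *apparent bias*. They showed that it occurs when the levels are inconsistent with the most likely path. They then considered a tandem queue with levels $\{Q_1\ge j,\,Q_2\ge j\}$ that are consistent with this path, and showed numerically that asymptotic optimality still fails. Their experiment on this example has a feature that a variance calculation cannot explain. The estimates at levels 10, 20, 30, and 40 are 94%, 83%, 73%, and 57% of the true values. They decline steadily, but are never wrong by orders of magnitude.

This raises the question we address. *When the levels are consistent with the most likely path, is there still an apparent bias, how large is it, and how many replications remove it?*

We answer it for orthant levels in stable open Jackson networks with at least two queues. Let $\hat\gamma_k$ be the estimate of the probability $\gamma_k$ of reaching level $k$, computed from $N=e^L$ replications with the critical splitting parameter. For consistent levels we prove the following, with $\Lambda$ and $F$ defined in Section I-B.

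| Number of replications | Behavior with probability tending to one |
|---|---|
| $\limsup L^3/k<3\Lambda$ | $\hat\gamma_k=0$ |
| $\liminf L^3/k>3\Lambda$ and $L=o(\sqrt k)$ | $\log(\hat\gamma_k/\gamma_k)\sim(L^3-3\Lambda k)^{1/3}-L$ |
| $L\sim s\sqrt k$, $0<s<\infty$ | $\hat\gamma_k/\gamma_k\to F(s)\in(0,1)$ |
| $L/\sqrt k\to\infty$ | $\hat\gamma_k/\gamma_k\to1$ |

Section II develops the basic estimates. Section III proves the last two lines, and shows that no other deterministic choice of splitting parameters avoids the $\sqrt k$ scale. Section IV proves the first two. Section V shows that the relative variance is exponentially large in every one of these networks, which extends the numerical counterexample of [1] to a theorem. It also shows that inconsistent orthant levels need exponentially many replications. Section VI returns to the experiment.

Several of the ideas come from elsewhere. For importance sampling, Chatterjee and Diaconis [6] showed that the required sample size depends on the typical likelihood ratio rather than on its second moment; see also [7] and [8]. Our truncation follows theirs in spirit. Golowich *et al.* [9] give related sufficient conditions for sequential Monte Carlo. Time reversal is used to study splitting levels in [1] and [10].

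The exponent $1/3$, and the method of first and second moments under a cube-root barrier, come from work on branching processes with absorption and on consistent minimal displacement [11]–[14]. A correction of order $(\log N)^{-2}$ per generation is familiar from Brunet and Derrida [15]. Our model has no absorbing barrier along the path and no selection. The confinement comes from the finite sample and the corner of the level sets. We are not aware of an earlier determination of these sample sizes, or of the limiting apparent bias, for splitting.

### B. Framework and Notation

Consider an open Jackson network with $m\ge2$ single-server queues. It has arrival rates $\lambda_i$, service rates $\mu_i$, routing probabilities $p_{ii'}$ with $p_{ii}=0$, and exit probabilities $p_{i0}$. The throughputs $\nu_i$ are positive, and $\rho_i=\nu_i/\mu_i<1$. Put $a_i=\log(1/\rho_i)$ and scale time so that $\sum_i(\lambda_i+\mu_i)=1$.

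The uniformized chain $X_n$ draws an increment from the law
$$w(e_i)=\lambda_i,\qquad w(e_{i'}-e_i)=\mu_ip_{ii'},\qquad w(-e_i)=\mu_ip_{i0},$$
and applies it unless the result would leave $\mathbb Z_+^m$. The stationary distribution is proportional to $e^{-a\cdot q}$ [16]. A cycle starts at $0$ with an arrival and ends at the time $T_0$ of return to $0$.

Fix $x\in[1,\infty)^m$ and define
$$f(q)=\min_i q_i/x_i,\qquad A_j=\{q:f(q)\ge j\},\qquad D_j=A_j\setminus A_{j+1}.$$
Let $\tau_j$ be the entrance time of $A_j$, let $\xi_j=X_{\tau_j}$, and let $\gamma_j=P(\tau_j<T_0)$. Since $f$ changes by at most one per step, $\xi_j\in D_j$.

Put $r=a\cdot x$ and $R=e^r$. This is the splitting parameter that [1, Th. 3] shows to be necessary for asymptotic optimality. We assume that $R$ is an integer, which can be arranged for any positive direction by rescaling $x$.

A *replication* starts one cycle. Each subpath is replaced by $R$ independent copies on first entering each of $A_1,\dots,A_{k-1}$, and is stopped at $0$ or in $A_k$. Let $Z_k$ count the subpaths that reach $A_k$, so that $E[Z_k]=R^{k-1}\gamma_k$. The estimator $\hat\gamma_k$ is the average of $Z_k/R^{k-1}$ over $N=N_k$ independent replications, and $L=\log N$.

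The time-reversed chain $X^*$ moves in the same way as $X$, with increments $\zeta$ of law $w^*(z)=e^{-a\cdot z}w(-z)$. Its drift in the interior is $-d$, where
$$d_i=\mu_i-\nu_i\Big(p_{i0}+\sum_{i'}p_{ii'}/\rho_{i'}\Big).$$
Since $E[e^{a\cdot\zeta}]=1$, Jensen's inequality gives $a\cdot d>0$. We call the levels *consistent* if $d=\theta x$ for some $\theta$, which is then positive. The reversed network then drains along the corners of the levels. This is the criterion used in [1, Sec. V-A].

The central object is
$$V(q)=a\cdot q-rf(q)=\sum_i a_i\big(q_i-f(q)x_i\big),\qquad q\in\mathbb R^m.$$
It is nonnegative, Lipschitz, positively homogeneous, and unchanged by adding multiples of $x$. Also $|q-f(q)x|\le CV(q)$. On the orthant $V(q)\le a\cdot q$, with equality on the boundary. Modulo $x$, the set $\Delta=\{V<1\}$ is a bounded open simplex of dimension $m-1$. Throughout, $C$ and $c$ denote positive constants independent of $k$.

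For consistent levels, let $B$ be a driftless Brownian motion with covariance $\mathrm{Cov}(\zeta)/\theta$. It is nondegenerate modulo $x$. Indeed, if $\alpha\ne0$ and $\alpha\cdot x=0$, then $\alpha\cdot\zeta$ has mean zero and is not identically zero. Define
$$F(s)=P\Big(\max_{0\le t\le1}V(B_t)\le s\Big).$$
This function increases continuously and strictly from $F(0)=0$ to $F(\infty)=1$.

Let $\Lambda>0$ be the principal Dirichlet eigenvalue of $B$ in $\Delta$. We use the standard fact [17] that the density $p_T$ of $B$ killed outside $\Delta$ satisfies
$$e^{\Lambda T}p_T(z,z')\to\psi(z)\psi(z')\quad\text{uniformly as }T\to\infty,\tag{1}$$
where $\psi$ is bounded, continuous, and positive in $\Delta$.

## II. Time Reversal and Truncated Moments

### A. Preliminaries

For $q\in D_j$ we have $0\le a\cdot q-rj-V(q)<r$ and $|q-jx|\le C(1+V(q))$. Hence
$$\sum_{q\in D_j,\ V(q)\ge v}e^{-V(q)}\le C(1+v)^me^{-v},\qquad v\ge0.\tag{2}$$

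Write $P_y^*$ for the law of $X^*$ started at $y$ and stopped at $0$. Let $S_n=y+\zeta_1+\dots+\zeta_n$ be the free walk with the same increments. The two agree up to and including the first time $n_\partial$ at which $f(S_n)=0$. For fixed $K$, Hoeffding's maximal inequality gives
$$P\Big(\max_{n\le Kk}|S_n-y+nd|>v\Big)\le Ce^{-cv^2/k}.\tag{3}$$

Suppose the levels are consistent. Call a pair of times $t<n$ a *stall*, of length $n-t$, if $S_{n,i}-S_{t,i}>-x_i$ for some $i$. Every coordinate has negative drift, so
$$P\big((t,n)\text{ is a stall}\big)\le Ce^{-c(n-t)}.\tag{4}$$
If $h=\lfloor f(S_t)\rfloor$ and $S_n\in A_h$ for some $n>t$, then $(t,n)$ is a stall. We use this to locate last exits from the levels.

Let $\xi_h^*\in D_h$ be the last state of $A_h$ visited by $X^*$. For an event $\mathcal E$ defined by $\xi_1,\dots,\xi_j$, let $\mathcal E^*$ be the same event for $\xi^*_1,\dots,\xi^*_j$. Let $U_j$ be the event that $X^*$ does not visit $A_j$ after time zero.

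For $q,y\ne0$, let $G(q,y)$ and $G^*(q,y)$ be the expected numbers of visits of $X$ and $X^*$ to $y$ before hitting $0$, starting from $q$. Finally, put $y_j=\lceil jx\rceil\in D_j$ and $c_0=1/\sum_i\lambda_i$.

*Lemma 1:*

1) For $y\in D_j$,
$$P(\tau_j<T_0,\ \xi_j=y,\ \mathcal E)=c_0e^{-a\cdot y}P_y^*(U_j\cap\mathcal E^*)\le CR^{-j}e^{-V(y)}P_y^*(\mathcal E^*).\tag{5}$$

2) We have
$$P(\tau_j<T_0,\ \mathcal E)\ge cR^{-j}P^*_{y_j}(\mathcal E^*)/G(y_j,y_j).\tag{6}$$

3) For $q\ne0$ and $v\ge0$, we have $G(q,q)=G^*(q,q)\le C|q|$ and
$$P_q^*\Big(\max_n a\cdot X_n^*>a\cdot q+v\Big)\le C(|q|+v)^{m+1}e^{-v}.\tag{7}$$

4) If the levels are consistent, then $G(y_j,y_j)\le C$, and so $c\le R^j\gamma_j\le C$.

*Proof:* The probability of a path of $X$ from $q$ to $y$ is $e^{a\cdot(q-y)}$ times the probability of the reversed path for $X^*$. An extra factor $c_0$ appears when the path starts a cycle. Reversal turns first entrances into last exits, so summing over paths proves Part 1.

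Next, sum over all initial segments of a cycle that end at $y_j$. This shows that the expected number of visits to $y_j$ on the event $\{\tau_j<T_0\}\cap\mathcal E$ is $c_0e^{-a\cdot y_j}P^*_{y_j}(\mathcal E^*)$. All these visits occur at or after $\tau_j$. Their expected number is therefore at most $P(\tau_j<T_0,\mathcal E)\,G(y_j,y_j)$, which proves Part 2.

The mean time for a stable Jackson network to empty from $q$ is at most $C|q|$ [18, Corollary 1]. Hence $G(q,q)\le C|q|$. Reversal gives
$$G^*(q,y)=e^{a\cdot(q-y)}G(y,q)\le e^{a\cdot(q-y)}G(q,q),$$
with equality for $y=q$. Summing over $y$ with $a\cdot y>a\cdot q+v$ proves (7).

For Part 4, start $X^*$ at $y_j$. By (3), with probability $1-o(1)$ it agrees with $S$ for $\lfloor j/(2\theta)\rfloor$ steps and is then at $jx/2+o(j)$. By (7), it subsequently returns to $y_j$ with probability $o(1)$. Since $S$ is transient, the total return probability is bounded away from one. Thus $G^*(y_j,y_j)\le C$. The bounds on $\gamma_j$ follow from (2), (5), and (6). □

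Equation (5) explains the role of $V$. A replication produces on average at most $Ce^{-V(y)}$ entrances to $A_j$ at $y$. A run of $e^L$ replications will therefore miss the states with $V$ much larger than $L$.

By (2), (5), and the bound on the emptying time, the subpaths started at level $j$ take $O(j)$ transitions in expectation. A replication thus costs $O(k^2)$. In our results, $L$ may equally be read as the logarithm of the total expected work.

### B. Truncation by a Barrier

A *barrier* is a sequence $b_1,\dots,b_k$ in $[0,k]$. Let $Z^b$ count the subpaths that reach $A_k$ with $V(\xi_j)\le b_j$ for all $j\le k$. Let $\chi_b$ be the probability that a replication *crosses* the barrier, meaning that some subpath enters some $A_j$ with $V(\xi_j)>b_j$. Without a crossing, $Z^b=Z_k$. Also
$$E[Z^b]=R^{k-1}P\big(\tau_k<T_0,\ V(\xi_j)\le b_j\text{ for all }j\le k\big).\tag{8}$$

For $0\le j<l\le k$ and $X^*$ started in $D_l$, let $H_{j,l}$ be the following event. There is a time $n\le T_0$ with $X_n^*\notin A_{j+1}$ such that, for each $h$ with $j<h<l$, the last state of $A_h$ among $X_0^*,\dots,X^*_n$ has $V\le b_h$.

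*Lemma 2:* With $\eta_j=\sup\{P_y^*(H_{j,k}):y\in D_k,\ V(y)\le b_k\}$, we have
$$\chi_b\le C\sum_{l=1}^k\ \sum_{y\in D_l,\ V(y)>b_l}e^{-V(y)}P_y^*(H_{0,l})\tag{9}$$
and
$$E[(Z^b)^2]\le E[Z^b]\Big(1+Ck^2\max_{1\le j<k}e^{b_j}\eta_j\Big).\tag{10}$$

*Proof:* For (9), bound $\chi_b$ by the expected number of subpaths that violate the barrier while none of their ancestors did, and apply (5).

For $q\in D_j$ with $V(q)\le b_j$, let
$$m_j(q)=R^{k-j}P_q\big(\tau_k<T_0,\ V(\xi_h)\le b_h\text{ for }j<h\le k\big).$$
Classify ordered pairs of distinct subpaths counted by $Z^b$ according to their last common entrance. An entrance at $q\in D_j$ whose history respects the barrier contributes $R(R-1)(m_j(q)/R)^2\le m_j(q)^2$ pairs in expectation. The sum of $m_j(q)$ over such entrances at level $j$ has mean $E[Z^b]$. Therefore
$$E[(Z^b)^2]\le E[Z^b]\Big(1+\sum_{j<k}\max_qm_j(q)\Big).$$

To bound $m_j(q)$, reverse the paths from $q$ to their entrance point $y\in D_k$. The reversal factor satisfies $R^{k-j}e^{a\cdot(q-y)}\le Re^{V(q)-V(y)}$. Each reversed path is an initial segment of $X^*$ that ends at $q$ and realizes $H_{j,k}$. By the strong Markov property at the end of the first such segment, their total probability is at most $P_y^*(H_{j,k})G^*(q,q)$. Since $G^*(q,q)\le Ck$, summing over $y$ with (2) gives $m_j(q)\le Cke^{b_j}\eta_j$. □

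## III. The Limiting Apparent Bias

We begin with the scale on which the apparent bias disappears.

*Theorem 1:* Suppose the levels are consistent.

1) If $L/\sqrt k\to s\in[0,\infty]$, then $\hat\gamma_k/\gamma_k\to F(s)$ in probability.

2) If moreover $0<s<\infty$, the standard error $\hat\sigma_k$ computed from the $N$ replications satisfies $\hat\sigma_k/\gamma_k\to0$ in probability. For every fixed $z$, the probability that $\hat\gamma_k\pm z\hat\sigma_k$ covers $\gamma_k$ tends to zero.

3) Replace $N,R,\dots,R$ by arbitrary deterministic splitting parameters $R_1,\dots,R_k$, which may depend on $k$. Suppose the expected number of entrances to each level is at most $e^{s\sqrt k}$, where $0<s<\infty$. Then there are events $\Omega_k$ with $P(\Omega_k)\to1$ and $\limsup E[\hat\gamma_k\mathbf 1_{\Omega_k}]/\gamma_k\le F(s)$.

*Remarks:* Part 1 shows that $\hat\gamma_k/\gamma_k\to1$ if and only if $(\log N)/\sqrt k\to\infty$. For finite $s$ the error is reproducible: independent runs agree with one another and miss the same fraction $1-F(s)$. By Part 2, the run gives no warning of this through its sample variance. Part 3 has the form of [1, Th. 2], and shows that the loss is a property of the levels.

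The missing fraction comes from conditioned paths that fluctuate too far from the most likely one. Write $M_k=\max_{j\le k}V(\xi_j)$, and $M_k^*$ for its reversed counterpart.

*Lemma 3:* For consistent levels and $0<s<\infty$,
$$P(M_k\le s\sqrt k\mid\tau_k<T_0)\to F(s).$$

*Proof:* Fix $K$ and start $X^*$ at $y\in D_k$ with $V(y)\le K$. By (3), (4), and (7), the following hold with probability tending to one, uniformly in $y$.

- $|S_n-y+nd|\le k^{0.6}$ for $n\le2k/\theta$.
- There is no stall of length at least $k^{1/4}$ up to time $2k/\theta$.
- $a\cdot X_n^*\le a\cdot S_{n_\partial}+k^{1/4}$ for $n\ge n_\partial$.

On these events $n_\partial=k/\theta+O(k^{0.6})$ and $a\cdot S_{n_\partial}=V(S_{n_\partial})=O(k^{0.6})$. After time $n_\partial$, therefore, $V(X_n^*)\le V(S_{n_\partial})+k^{1/4}$ and $f(X_n^*)=O(k^{0.6})$.

Let $k^{0.7}\le t\le k/\theta-k^{0.7}$ and $h=\lfloor f(S_t)\rfloor$. Then $ck^{0.7}\le h\le k$, so $A_h$ is not visited after $n_\partial$. The absence of long stalls gives $\xi_h^*=S_\sigma$ with $t\le\sigma\le t+k^{1/4}$. Increments are bounded, so
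$$\max_{k^{0.7}\le t\le k/\theta-k^{0.7}}V(S_t)-Ck^{1/4}\le M_k^*\le\max_{t\le k/\theta+k^{0.7}}V(S_t)+k^{1/4}.$$

Since $d$ is a multiple of $x$, we have $V(S_t)=V(S_t-y+td)+O(1)$. Donsker's theorem now shows that $M_k^*/\sqrt k$ has limiting distribution function $F$. The same holds conditionally on any fixed number $K'$ of initial increments.

By (4) and the preceding bounds, $U_k$ differs from $\{S_n\notin A_k,\ 1\le n\le K'\}$ by an event of probability at most $Ce^{-cK'}+o(1)$. Letting $K'\to\infty$, we obtain
$$P_y^*(U_k,\ M_k^*\le s\sqrt k)-F(s)P_y^*(U_k)\to0$$
uniformly over these $y$. Multiply by $c_0e^{-a\cdot y}/\gamma_k\le Ce^{-V(y)}$, sum over $y$, and use (5). By (2), the terms with $V(y)>K$ contribute at most $C(1+K)^me^{-K}$. Let $K\to\infty$. □

*Proof of Theorem 1:* Put $Y=Z_k/E[Z_k]$. For the constant barrier $b_j=u\sqrt k$, put $Y(u)=Z^b/E[Z_k]$. A bar denotes an average over replications, so $\bar Y=\hat\gamma_k/\gamma_k$. Recall that $E[Z_k]\ge c$. By (8) and Lemma 3, $E[Y(u)]\to F(u)$.

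If $u<s$, then (10) gives $E[Y(u)^2]\le Ck^2e^{u\sqrt k}=o(N)$. Hence $\bar Y(u)\to F(u)$ in probability. If $u'>s$, then (2) and (9) give $N\chi_b\to0$ for the barrier $u'\sqrt k$. Hence $\bar Y=\bar Y(u')$ with probability tending to one.

For $u<s<u'$, the difference $\bar Y(u')-\bar Y(u)$ is nonnegative, and its mean tends to $F(u')-F(u)$. Markov's inequality and the continuity of $F$ prove Part 1 for $0<s<\infty$. For $s=\infty$ use $Y$ in place of $Y(u')$. For $s=0$ use $0$ in place of $Y(u)$.

For Part 2, index the replications by $i$ and take $u<s$. Then
$$\frac{\hat\sigma_k^2}{\gamma_k^2}\le\frac2{N^2}\sum_iY_i^2\le\frac4{N^2}\sum_iY_i(u)^2+4\big(\bar Y-\bar Y(u)\big)^2.$$
The first term on the right has mean $o(1)$. The second converges in probability to $4(F(s)-F(u))^2$. Let $u\uparrow s$. The coverage statement follows because $F(s)<1$.

For Part 3, take $u'>s$ and let $\Omega_k$ be the event that no subpath crosses the barrier $u'\sqrt k$. The hypothesis and Lemma 1 give $R_1\cdots R_j\le Ce^{s\sqrt k}R^j$. By (2) and (5),
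$$P(\Omega_k^c)\le Ck^{m+1}e^{(s-u')\sqrt k}\to0.$$
Moreover, $E[\hat\gamma_k\mathbf 1_{\Omega_k}]\le P(\tau_k<T_0,\ M_k\le u'\sqrt k)$. Apply Lemma 3 and let $u'$ decrease to $s$ sufficiently slowly with $k$. □

## IV. Smaller Sample Sizes

When $L=o(\sqrt k)$, Theorem 1 says only that $\hat\gamma_k/\gamma_k\to0$. We now find the rate.

*Theorem 2:* Suppose the levels are consistent.

1) As $k\to\infty$,
$$\log P(Z_k>0)\sim-(3\Lambda k)^{1/3}.$$
In particular, $P(\hat\gamma_k=0)\to1$ if $\limsup L^3/k<3\Lambda$.

2) If $\liminf L^3/k>3\Lambda$ and $L=o(\sqrt k)$, then
$$\frac{\log(\hat\gamma_k/\gamma_k)}{L-(L^3-3\Lambda k)^{1/3}}\to-1\quad\text{in probability.}$$

*Remarks:* A replication has of order one expected entrance at every level, yet its survival probability decays as a stretched exponential. When $L^3/k\to\infty$, Part 2 reads $\log(\hat\gamma_k/\gamma_k)\sim-\Lambda k/(\log N)^2$.

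Informally, a population of size $e^b$ explores only $\{V<b\}$. This confinement costs $\Lambda/b^2$ per level. Thus $b'=-\Lambda/b^2$, and $b^3$ falls by $3\Lambda$ per level.

### A. A Confinement Estimate

The next lemma adapts Mogul'skii's block method [19] to last exits of the reversed network.

*Lemma 4:* Suppose the levels are consistent, and let $L$ be a sequence with $L=o(\sqrt k)$ and $k=O(L^3)$. Let $\beta$ be positive and continuous on $[0,1]$. Put $b_j=L\beta(j/k)$ and $I(t,t')=\Lambda\int_t^{t'}\beta^{-2}$.

1) For fixed $K$, uniformly over $0\le j<l\le k$ and $y\in D_l$ with $V(y)\le KL$,
$$\log P_y^*(H_{j,l})\le-\frac{k}{L^2}\big[I(j/k,l/k)-o(1)\big].$$

2) We have
$$\log P_{y_k}^*\big(V(\xi_h^*)\le b_h\text{ for all }h\le k\big)\ge-\frac k{L^2}\big[I(0,1)+o(1)\big].$$

*Proof:* Note that $k/L^2\to\infty$ and $k/L^2=O(L)$. Events of probability at most $e^{-cL^{3/2}}$ are therefore negligible in both parts. Fix a small $\epsilon>0$.

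For Part 1, we may assume that $l-j>4\epsilon k$, since otherwise $I(j/k,l/k)=O(\epsilon)$. Let $n_1=\lfloor(l-j-\epsilon k)/\theta\rfloor$. Let $\Omega$ be the event that

- $|S_n-y+nd|\le k^{0.9}$ for $n\le n_1$;
- there is no stall of length at least $L^{3/2}$ up to time $n_1$;
- $f(X_n^*)<j+2\epsilon k$ for $n\ge n_1$.

On the first of these events, $X^*=S$ stays in $A_{j+1}$ through time $n_1$, and $a\cdot S_{n_1}=r(j+\epsilon k)+o(k)$. A violation of the third then requires $a\cdot X^*$ to rise by order $k$. Hence (3), (4), and (7) give $P_y^*(\Omega^c)\le e^{-cL^{3/2}}$.

Work on $\Omega\cap H_{j,l}$. The time $n$ in the definition of $H_{j,l}$ exceeds $n_1$. For
$$\epsilon k/\theta\le t\le(l-j-3\epsilon k)/\theta,\tag{11}$$
put $h=\lfloor f(S_t)\rfloor=l-\theta t+o(k)$. Then $j+2\epsilon k\le h<l$. The last visit to $A_h$ thus occurs at a time $\sigma\in[t,n_1]$, and $V(S_\sigma)\le b_h$. Either $\sigma=t$ or $(t,\sigma)$ is a stall, so $\sigma-t<L^{3/2}$.

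Fix a large $T$ and divide the range (11) into consecutive blocks. The block starting at $t_g$ has length $\lceil TL^2\beta_g^2/\theta\rceil$, where $\beta_g=\beta((l-\theta t_g)/k)$. These lengths are $o(k)$, so the number of complete blocks is
$$\frac{k}{\Lambda TL^2}\big[I(j/k+3\epsilon,\ l/k-\epsilon)+o(1)\big].$$

If $t$ lies in the first fraction $1-\epsilon$ of a block, then its $\sigma$ lies in the same block, because $L^{3/2}=o(L^2)$. If also $\sigma-t<\sqrt L$, then $V(S_t)\le b_h+C\sqrt L$. Each complete block therefore has one of two properties:

- it contains a stall of length at least $\sqrt L$; or
- $V(S_t)\le(1+\epsilon)L\beta_g$ throughout its first fraction $1-\epsilon$.

Both properties are determined by the free walk in the block. Given the walk up to $t_g$, the first has probability $o(1)$ by (4). For the second we use Donsker's theorem, which applies uniformly in the starting point because $\{V\le2\}$ is compact modulo $x$. Its conditional probability is at most
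$$\sup_zP\big(V(z+B_u)<1+2\epsilon\text{ for }u\le(1-\epsilon)T\big)+o(1).$$
By (1) and Brownian scaling, the two probabilities sum to at most $e^{-(1-6\epsilon)\Lambda T}$ when first $T$ and then $k$ are large. Multiply over the blocks, add $P_y^*(\Omega^c)$, and let $\epsilon\downarrow0$. This proves Part 1.

For Part 2, extend $\beta$ continuously by constants outside $[0,1]$. Cover the times $[0,(1+\epsilon)k/\theta]$ by blocks of length $\lceil TL^2\beta_g^2/\theta\rceil$, where now $\beta_g=(1-\epsilon)\beta(1-\theta t_g/k)$. Call a block *successful* if $V(S_t)<L\beta_g$ throughout it and $V(S_t)<L\beta_g/4$ at its end.

For large $k$, the first block and every block following a successful one start with $V\le L\beta_g/2$. By Donsker's theorem and (1), each then succeeds with conditional probability at least $e^{-(1+\epsilon)\Lambda T}$, for large $T$. All blocks thus succeed with probability at least $\exp\{-(k/L^2)[I(0,1)+C\epsilon]\}$.

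Discard the negligible event in (3) with $v=k^{0.9}$ and $n\le2k/\theta$. On what remains,
$$n_\partial\le(1+\epsilon)k/\theta\quad\text{and}\quad V(S_t)\le(1-\epsilon/2)L\beta\big(f(S_t)/k\big)\ \text{ for }t\le n_\partial.\tag{12}$$

The event (12) is determined at the stopping time $n_\partial$, and it implies $a\cdot S_{n_\partial}=V(S_{n_\partial})\le(1-\epsilon/2)L\beta(0)$. By (7), with conditional probability $1-o(1)$ all later states satisfy $a\cdot X_n^*\le(1-\epsilon/4)L\beta(0)$. Such states have $V\le(1-\epsilon/4)L\beta(0)$ and $f=o(k)$. Since $\xi_h^*\in D_h$ and $\beta$ is uniformly continuous, $V(\xi_h^*)\le b_h$ for every $h$. Let $\epsilon\downarrow0$. □

### B. Proof of Theorem 2

Let $L$ be any sequence with $L=o(\sqrt k)$ and $k/L^3\to\kappa\in[0,\infty)$. For $u>(3\Lambda\kappa)^{1/3}$, choose
$$\beta(t)=(u^3-3\Lambda\kappa t)^{1/3},\qquad b_0=uL,$$
and write $I_u$ for the corresponding $I(0,1)$. This choice gives $\kappa I(t,t')=\beta(t)-\beta(t')$. Part 1 of Lemma 4 therefore becomes
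$$P_y^*(H_{j,l})\le e^{-(b_j-b_l)+o(L)}.\tag{13}$$
Powers of $k$ are $e^{o(L)}$. We obtain three estimates.

First, use (2) and (13) for the terms of (9) with $V(y)\le2uL$, and (2) alone for the others. This gives
$$\chi_b\le e^{-uL+o(L)}.\tag{14}$$

Second, apply (2) and (5) to (8) for an upper bound, and (6) with $G(y_k,y_k)\le C$ for a lower bound. Both steps lose only constant factors. Lemma 4 then gives
$$\log E[Z^b]=-\frac k{L^2}\big(I_u+o(1)\big)=-(b_0-b_k)+o(L).\tag{15}$$

Third, (13) gives $e^{b_j}\eta_j\le e^{b_k+o(L)}$. Combining (10) and (15),
$$E[(Z^b)^2]\big/E[Z^b]^2\le e^{uL+o(L)}.\tag{16}$$

For Part 1, apply these estimates to the auxiliary sequence $L=k^{1/3}$, for which $\kappa=1$. The Cauchy–Schwarz inequality and (16) give a lower bound, and (14) and (15) give an upper bound:
$$e^{-uL-o(L)}\le P(Z_k>0)\le\chi_b+E[Z^b]\le e^{-(u-\beta(1))L+o(L)}.$$
Let $u\downarrow(3\Lambda)^{1/3}$, so that $\beta(1)\to0$. The assertion about $\hat\gamma_k$ follows by a union bound.

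For Part 2, take $L=\log N$. By passing to subsequences, we may assume that $k/L^3\to\kappa<1/(3\Lambda)$. Then $I_u$ is continuous at $u=1$, and direct integration gives
$$L-(L^3-3\Lambda k)^{1/3}=\frac k{L^2}\big(I_1+o(1)\big).$$

If $u>1$, then by (14) no replication crosses the barrier, with probability tending to one. By (15) and Markov's inequality, for each $\epsilon>0$,
$$\log(\hat\gamma_k/\gamma_k)\le-(k/L^2)(I_u-\epsilon)$$
with probability tending to one.

If $u<1$ is close to one, then by (16) the average of $Z^b$ over the $N$ replications has relative variance tending to zero. Since $Z_k\ge Z^b$, (15) gives
$$\log(\hat\gamma_k/\gamma_k)\ge-(k/L^2)(I_u+\epsilon)$$
with probability tending to one. Let $u\to1$ and $\epsilon\downarrow0$. □

## V. Exponential Sample Sizes

We next identify two situations in which exponentially many replications are needed.

*Theorem 3:*

1) If the levels are consistent, then $E[Z_k^2]/E[Z_k]^2\ge e^{ck}$ for some $c>0$ and all large $k$. In particular, splitting is not asymptotically optimal in the sense of [1].

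2) If the levels are not consistent, there is a $c>0$ such that $\hat\gamma_k/\gamma_k\to0$ in probability whenever $N\le e^{ck}$.

*Remarks:* The variance criterion rejects both kinds of levels. Theorems 1 and 3 separate them: subexponential effort can give $\hat\gamma_k/\gamma_k\to1$ if and only if the levels are consistent.

The reason for Part 1 is the corner. Under the conditioned law, a displacement of order $\delta k$ costs only $O(\delta^2k)$ in log probability, whereas $V$ grows linearly in the displacement. Part 2 uses the argument of [1, Th. 2].

*Proof:* For Part 1, take $\alpha\ne0$ with $\alpha\cdot x=0$, and put $\omega=E[(\alpha\cdot\zeta)^2]>0$. For small $\delta>0$, define the probability law
$$w_\delta(z)=w^*(z)(1+\delta\,\alpha\cdot z).$$
Under $w_\delta$, the mean of $\zeta$ is $-d+O(\delta)$ and the mean of $\alpha\cdot\zeta$ is $\delta\omega$. The mean of $\log(w_\delta/w^*)$ is at most $\delta^2\omega$.

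Put $n_1=\lfloor k/(2\theta)\rfloor$ and $n_2=\lfloor3k/(4\theta)\rfloor$. Start at $y_k$, and use $w_\delta$ for the first $n_1$ increments and $w^*$ afterward. For small $\delta$, the law of large numbers, (4), and (7) show that the following hold with probability tending to one.

- The walk stays in the interior through time $n_2$, with $S_{n_1}=kx/2+O(\delta k)$ and $\alpha\cdot S_{n_1}\ge\delta\omega k/(4\theta)$.
- No pair $(n_1,n)$ with $n_1+\sqrt k\le n\le n_2$ is a stall.
- $a\cdot X_n^*\le rk/3$ for $n\ge n_2$.
- The log likelihood ratio with respect to $P_{y_k}^*$ is at most $\delta^2\omega k/\theta$.

For $h=\lfloor f(S_{n_1})\rfloor$, the state $\xi_h^*$ is then within $O(\sqrt k)$ of $S_{n_1}$. Since $|\alpha\cdot q|\le CV(q)$, it follows that
$$P_{y_k}^*(M_k^*>c_1\delta k)\ge\tfrac12e^{-c_2\delta^2k},$$
with $c_1$ and $c_2$ independent of $\delta$.

Take the constant barrier $b_j=c_1\delta k$. By (6), $E[Z_k-Z^b]\ge ce^{-c_2\delta^2k}$. The variable $Z_k-Z^b$ vanishes unless there is a crossing. The Cauchy–Schwarz inequality, (2), and (9) therefore give
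$$E[Z_k^2]\ge\frac{E[Z_k-Z^b]^2}{\chi_b}\ge ck^{-m-1}e^{(c_1\delta-2c_2\delta^2)k}.$$
Choose $\delta$ small and recall that $E[Z_k]\le C$.

For Part 2, note that $V(-d)>0$. Choose $u>0$ such that $x-ud$ has positive coordinates. Put $\epsilon=u(a\cdot d)/(2r)\in(0,1/2)$ and $j=\lfloor(1-\epsilon)k\rfloor$. Let $\delta$ be small, and start $X^*$ at $y\in D_k$ with $V(y)\le\delta k$.

By (3) and (7), outside an event of exponentially small probability, $|X_n^*-kx+nd|\le C\delta k$ for $n\le uk$, and $a\cdot X_n^*<rj$ afterward. The last visit to $A_j$ then occurs at a time $\sigma\le uk$. Also $\sigma\ge k-j-1$, because $f$ changes by at most one per step. Thus
$$V(\xi_j^*)\ge\sigma V(-d)-C\delta k\ge c_3k$$
for some $c_3>0$.

By (2) and (5), $R^kP(\tau_k<T_0,\ V(\xi_j)<c_3k)$ is exponentially small. On the other hand, $R^k\gamma_k\ge c/k$ by Lemma 1. The subpaths with $V(\xi_j)<c_3k$ therefore contribute $o(\gamma_k)$ to the mean of $\hat\gamma_k$. If $N\le e^{c_3k/2}$, then by (2) and (5), with probability tending to one, no other subpath enters $A_j$. Markov's inequality completes the proof. □

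## VI. The Tandem Network

### A. The Constants

For queues in tandem with arrival rate $\lambda$, we have $d_i=\mu_i-\mu_{i+1}$, where $\mu_{m+1}=\lambda$. The levels $\{Q_i\ge j\text{ for all }i\}$ are thus consistent exactly when $\mu_1,\dots,\mu_m,\lambda$ form a decreasing arithmetic progression.

In [1, Sec. V-C], Case I has $(\lambda,\mu_1,\mu_2)\propto(1,2,3)$ and falls under Part 2 of Theorem 3. Case II has $(\lambda,\mu_1,\mu_2)\propto(1,3,2)$ and is consistent, with $x=(1,1)$, $R=6$, and $\theta=1/6$. Here
$$V(q)=(q_1-q_2)^+\log3+(q_2-q_1)^+\log2.$$

The difference of the two coordinates of $\zeta$ equals $2$ with probability $1/3$ and $-1$ otherwise. Modulo $x$, then, $B$ is a scalar Brownian motion with variance $12$ per unit time, and $\Delta=(-1/\log2,\ 1/\log3)$. The eigenfunction expansion on an interval gives
$$\Lambda=6\pi^2\Big(\frac{\log2\,\log3}{\log6}\Big)^2\approx10.70$$
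and
$$F(s)=\frac4\pi\sum_{n\text{ odd}}\frac1n\sin\Big(n\pi\frac{\log3}{\log6}\Big)e^{-n^2\Lambda/s^2}.\tag{17}$$
One replication reaches level $k$ with probability $\exp\{-(c_*+o(1))k^{1/3}\}$, where $c_*=(3\Lambda)^{1/3}\approx3.18$.

### B. Comparison with the Experiment

The run reported in [1] used about $1.2\times10^{10}$ transitions. Table I evaluates (17) with $L$ equal to the logarithm of this work, about $23.2$.

**TABLE I.** Reported and predicted ratios in Case II

| $k$ | $\hat\gamma_k/\gamma_k$ from [1, Table I] | $F(L/\sqrt k)$ |
|---|---|---|
| 10 | 0.94 | 0.94 |
| 20 | 0.83 | 0.80 |
| 30 | 0.73 | 0.66 |
| 40 | 0.57 | 0.54 |

The table is an illustration, not a test, and the closeness of the agreement may be partly accidental. The four estimates come from a single run with wide confidence intervals. In addition, our results do not resolve changes of order $\log k$ in $L$, and these matter at such small $k$. For example, $L=15$ would give $0.18$ in the last row.

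## VII. Concluding Remarks

For orthant levels in a Jackson network, following the most likely path reduces the required sample size from exponential in $k$ to exponential in $\sqrt k$. What remains is the cost of the ordinary Gaussian fluctuations about that path, which the corner of the level sets turns into an exponential penalty. Until this cost is paid, the estimator is too low by an amount that can be computed from the law of a Brownian motion in a simplex. The variance reveals neither the gain nor the residual bias.

Our results concern deterministic splitting parameters and orthant levels. They do not cover fixed-effort or adaptive algorithms, or the boundary case $(\log N)^3\sim3\Lambda k$. A rate of convergence in Theorem 1 would be needed to use $F$ as a numerical correction at moderate $k$.
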